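# The Price of Stationarity for Correlated Normal Beliefs

Claude

*Autonomous unpublished manuscript*

We consider Bayesian ranking and selection with $M$ alternatives, independent normal noise of known positive variance, and a nonsingular multivariate normal belief. The knowledge-gradient policy is stationary, and is optimal both for one measurement and in the limit of many. We determine how well any stationary policy can do in between. Suppose that it must come within a fixed factor $A>1$ of the optimal expected opportunity cost, from every belief and for every budget up to $H\le\infty$. As $\min(M,H)\to\infty$, it then needs $(1+o(1))\log_2\min(M,H)$ times as many measurements as the optimal policy, and this many suffice if computation is unrestricted. Without stationarity a factor of 4 is enough. We also characterize, up to a constant factor, the trade-offs between budgets that are attainable for all $M$, and give a nearly logarithmic lower bound for collecting a fixed fraction of the optimal value of information.

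*Key words:* Simulation: design of experiments; Decision analysis: sequential; Statistics: Bayesian

## 1. Introduction

Imagine an experimenter who will take noisy measurements of several related alternatives and then select one. She wants a rule that looks at her current belief and names the next measurement, without asking how many measurements have been taken or how many remain. Such a rule is called *stationary*. Many policies for this ranking and selection (R&S) problem have this form:

- the knowledge-gradient (KG) policy, which maximizes the value of the next measurement;
- policies that look a fixed number of steps ahead, or maximize value per measurement over all batch sizes;
- policies that solve a discounted dynamic program;
- randomized policies, such as Thompson sampling, that act on a draw from the belief.

How much does she lose by insisting on a rule of this kind?

Frazier et al. (2009), extending Gupta and Miescke (1996) and Frazier et al. (2008), developed the KG policy for correlated normal beliefs. They showed that it is optimal when the budget $N$ is 1 and as $N\to\infty$, and gave an additive bound for other budgets that loosens as $N$ grows. They observed that a policy which switches rules can easily be optimal at both ends. What singles out KG is that it does so while remaining stationary (their Remark 2 and Section A.2). The natural improvement would be a stationary policy that is nearly optimal at every budget. We show that no such policy exists uniformly in $M$, and we find the asymptotically exact budget increase that makes one possible.

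Later analyses mostly concern particular rules. Frazier and Powell (2010) studied the nonconcavity of the value of information, which can mislead myopic policies. Wang and Powell (2018) obtained $1-1/e$ guarantees for KG under submodularity assumptions. Ryzhov (2016) and Li and Gao (2022) derived its sampling rates and finite-time bounds for independent beliefs. In neighboring models, Astudillo et al. (2021) showed that expected improvement has an unbounded approximation ratio under heterogeneous costs, and Mussmann (2026) bounded the approximation ratio of greedy linear regression design. We know of no earlier lower bound on the budget increase needed by all stationary policies in Bayesian R&S.

A logarithm of the number of alternatives also appears in frequentist best-arm identification (Carpentier and Locatelli, 2016; Goldberger, 2026). There the benchmark knows the difficulty of the instance or its true means. Our benchmark has the same belief as the stationary policy, and the logarithm disappears when stationarity is dropped.

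Several of our tools are borrowed. Doubling an unknown budget at a cost of 4 is standard (Russell and Zilberstein, 1991). Sharing time among geometric scales appears in restart strategies (Luby et al., 1993) and strongly adaptive learning (Daniely et al., 2015). Our density condition and power-of-two periods come from pinwheel scheduling (Holte et al., 1989). The base 2 of our logarithm has the same source as the constant in the interval-splitting theorem of de Bruijn and Erdős (1949). Our priors combine additive secret sharing with the Gaussian power series, whose complex version was studied by Peres and Virág (2005). The new steps are to show that normal beliefs force a scheduling problem on every stationary policy, and that only about $\log_2 M$ scales matter at any one belief.

Section 2 sets out the model. Section 3 introduces countdown policies and states the results, and Section 4 concludes. The proofs are in the Supplement.

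## 2. Model

There are $M\ge2$ alternatives with unknown means $\theta\sim\mathcal N(\mu^0,\Sigma^0)$. At time $n$ we choose an alternative $x^n$ and observe $\theta_{x^n}$ plus independent $\mathcal N(0,\lambda_{x^n})$ noise. The variances $\lambda_x\in(0,\infty)$ are known. All results hold for every choice of them, including $\lambda_x\equiv1$. We write $\mathcal F^n$ for the history of the first $n$ measurements and $\mathbb E_n$ for expectation given $\mathcal F^n$. The final selection is an alternative of largest posterior mean.

### 2.1. Updating equations

The state space $\mathbb S$ consists of the pairs $s=(\mu,\Sigma)$ with $\Sigma$ positive definite. If $x^n=x$, the posterior $S^n=(\mu^n,\Sigma^n)$ evolves by

$$
\mu^{n+1}=\mu^n+\frac{\Sigma^ne_x}{\sqrt{\lambda_x+\Sigma^n_{xx}}}Z^{n+1},\qquad
(\Sigma^{n+1})^{-1}=(\Sigma^n)^{-1}+\frac{e_xe_x'}{\lambda_x}. \tag{1}
$$

Here $e_x$ is a coordinate vector and $Z^{n+1}$ is conditionally standard normal.

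### 2.2. Dynamic programming formulation

The expected opportunity cost of selecting at once is

$$\mathrm{OC}_0(s)=\mathbb E[\max_x\theta_x\mid S^0=s]-\max_x\mu_x.$$

For a policy $\pi$, let $\mathrm{OC}^\pi_N(s)=\mathbb E^\pi[\mathrm{OC}_0(S^N)\mid S^0=s]$, and let $\mathrm{OC}_N(s)$ be its minimum over all policies. Bellman's equation reads

$$\mathrm{OC}_m(s)=\min_x\mathbb E[\mathrm{OC}_{m-1}(S^1)\mid S^0=s,x^0=x]. \tag{2}$$

We write $X_m(s)$ for the smallest minimizer. Because an observation can always be ignored,

$$\mathbb E[\mathrm{OC}_m(S^1)\mid S^0=s,x^0=x]\le \mathrm{OC}_m(s)\quad\text{for all }x\text{ and }m\ge0. \tag{3}$$

A policy is *stationary* if the distribution of $x^n$ given the history is a fixed measurable function of $S^n$. Such a policy satisfies

$$\mathbb E^\pi_t[\mathrm{OC}_0(S^{t+n})]=\mathrm{OC}^\pi_n(S^t). \tag{4}$$

Thus a guarantee that holds from every initial state also holds afresh at every moment of a run.

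## 3. The price of stationarity

For $A\ge1$ and $H\in\{2,3,\dots,\infty\}$, let $C_A(M,H)$ be the infimum of those $C\ge1$ for which some stationary policy satisfies

$$\mathrm{OC}^\pi_{\lfloor CN\rfloor}(s)\le A\cdot\mathrm{OC}_N(s)\quad\text{for all }s\in\mathbb S\text{ and all integers }1\le N\le H. \tag{5}$$

The policy may be randomized, and may depend on $M,H,A$ and the noise variances. Throughout,

$$\ell=\log_2\min(M,H).$$

### 3.1. Countdown policies

Suppose that a policy uses $X_N,\dots,X_1$ at deterministic times $n_N<\dots<n_1$, and acts arbitrarily at other times. We call this a *countdown from $N$*. Let $\bar m(n)$ be the number of these times that are at least $n$. By (2) and (3), $\mathrm{OC}_{\bar m(n)}(S^n)$ is a supermartingale, so

$$\mathrm{OC}^\pi_n(s)\le\mathrm{OC}_N(s)\quad\text{for }n>n_1. \tag{6}$$

**Remark 1.** *Running countdowns from $1,2,4,\dots$ in succession gives $\mathrm{OC}^\pi_{4N}\le\mathrm{OC}_N$ for all $N$. This policy does not know the budget, but it does know when the run began.*

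A stationary policy does not know when the run began. It can still keep time, because by (1) the *clock*

$$\tau(s)=\Big\lfloor\sum_x\lambda_x(\Sigma^{-1})_{xx}\Big\rfloor$$

increases by exactly one with each measurement.

A *schedule* consists of integer periods $P_1,P_2,\dots$, each dividing the next, and integer offsets $0<c_1<c_2<\cdots$. The *class* of $m$ is $c_m+P_m\mathbb Z$, and $m$ is *due* when $-\tau(s)$ lies in its class. A countdown policy uses $X_m$ when $m$ is due.

**Remark 2.** *Starting from any clock value $\tau_0$, the indices $N,\dots,1$ come due in that order within $P_N+c_N$ measurements.* Indeed, let $d$ be the least multiple of $P_N$ with $d-c_N\ge\tau_0$. Then each $m\le N$ is due at clock value $d-c_m$, and $d<\tau_0+c_N+P_N$.

### 3.2. Optimality and impossibility results

Our main result shows that countdown policies are asymptotically the best stationary policies in the sense of (5).

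**Theorem 1.**

*(a) For every $A\ge1$, $\;C_A(M,H)\ge\ell-4\log_2\ell-4$.*

*(b) For finite $H$, $\;C_1(M,H)\le\log_2H+O(\sqrt{\log H})$.*

*(c) For fixed $A>1$, $\;C_A(M,\infty)\le\log_2M+O_A(\sqrt{\log M})$.*

*Deterministic policies attain (b) and (c). Consequently, for fixed $A>1$,*

$$C_A(M,H)=(1+o(1))\log_2\min(M,H)\quad\text{as }\min(M,H)\to\infty.$$

*The same holds for $A=1$ when $H\le M$.*

The bound in (a) does not depend on $A$. With a smaller budget multiple, every stationary policy has an infinite worst-case ratio of opportunity cost to the optimum.

One might prefer to favor some budgets over others. The possible trade-offs obey an inequality of Kraft's type.

**Theorem 2.** *Let $g$ take positive integer values.*

*(a) Suppose that $H$ is finite and $\sum_{N=1}^H1/g(N)>1$. For all sufficiently large $M$, there is no stationary $\pi$ and finite $A$ such that $\mathrm{OC}^\pi_{g(N)}\le A\cdot\mathrm{OC}_N$ on $\mathbb S$ for all $N\le H$.*

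*(b) Suppose that $g$ is nondecreasing and $\sum_{N=1}^\infty1/g(N)\le1$. For every $M$, some deterministic stationary $\pi$ satisfies $\mathrm{OC}^\pi_{6g(N)}\le\mathrm{OC}_N$ on $\mathbb S$ for all $N$.*

Thus, with constants independent of $M$, a stationary policy can match the optimal $N$-measurement policy using $O(N\log^{1+\epsilon}(2N))$ measurements for any $\epsilon>0$. It cannot do so using $O(N\log(2N))$.

The KG policy has $g(1)=1$, which exhausts the inequality at its first term. The proof of (a) shows that if $M\ge2n+5$, every stationary policy with bounded $\mathrm{OC}_1^\pi/\mathrm{OC}_1$ has unbounded $\mathrm{OC}^\pi_n/\mathrm{OC}_2$.

Finally, a ratio of opportunity costs is a demanding criterion when the optimal cost is small. A gentler criterion compares the values of information $G^\pi_N=\mathrm{OC}_0-\mathrm{OC}_N^\pi$ and $G_N=\mathrm{OC}_0-\mathrm{OC}_N$. Most of the price remains.

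**Theorem 3.** *Let $C$ be a positive integer and $0<\alpha\le1$. If a stationary policy satisfies $G^\pi_{CN}\ge\alpha G_N$ on $\mathbb S$ for all $N\le H$, then*

$$\alpha\le 24\,C\log_2(2C)/\ell.$$

*In particular, a fixed $\alpha$ requires $C=\Omega(\ell/\log\ell)$.*

## 4. Conclusion

The optimality of KG at one measurement and in the limit cannot be extended to all budgets by any stationary policy, even up to constant factors in both cost and budget. The necessary budget multiple is asymptotically $\log_2\min(M,H)$.

These are worst-case results about measurements. Our policies call on exact finite-horizon optimal decisions, and we do not claim that they are efficiently computable. Our lower bounds use highly ill-conditioned priors, and leave room for better guarantees on restricted families of beliefs. We have not determined $C_1(M,H)$ when $H$ is much larger than $M$. For the value-of-information criterion with $H\le M$, a factor of order $\log\ell$ separates Theorem 3 from Theorem 1(b).

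---

# Supplement

## A. Upper bounds

### A.1. Constructing schedules

*Proof of Theorem 2(b).* Let $P_m$ be the power of two in $[2g(m),4g(m))$, so that $\sum_m1/P_m\le1/2$. Let $c_m$ be the least positive integer outside the classes of $1,\dots,m-1$. Those classes cover at most $(2m-1)/2+(m-1)<2m-1$ of the first $2m-1$ positive integers. Hence $c_m$ exists and $c_m<2m$.

The offsets increase. The classes are disjoint, since $P_i$ divides $P_m$ for $i<m$. Use $X_m$ when $m$ is due, and measure alternative 1 when nothing is due. Monotonicity gives $N/g(N)\le\sum_{m\le N}1/g(m)\le1$, so $P_N+c_N\le6g(N)$. Remark 2 and (6) complete the proof. □

The sharp constant requires a schedule that leaves almost no time unused. Call $\lfloor\log_2m\rfloor$ the *rank* of $m$.

**Lemma A.1.** *Let $L\ge1$ be an integer, $r=\lceil\sqrt L\rceil+1$ and $P=L+2r$. There is a schedule with $P_m=P2^{\lfloor\log_2m\rfloor}$ and $c_m\le4rm$ such that no class meets $P\mathbb Z$, and distinct indices whose ranks differ by less than $L$ have disjoint classes.*

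*Proof.* We choose the $2^k$ offsets of rank $k$, by induction on $k$, from the $2r2^k$ integers in

$$I_k=\big(2r(2^k-1),\,2r(2^{k+1}-1)\big].$$

The classes of a rank $i<k$ together cover at most $|I_k|/P+2^i$ of these integers, and $P\mathbb Z$ covers at most $|I_k|/P+1$. Exclude $P\mathbb Z$ and the classes of ranks $i$ with $k-L<i<k$. The number of integers left is at least

$$|I_k|(1-L/P)-2^k=(4r^2/P-1)2^k\ge2^k,$$

because $2r^2\ge L+2r$. Take $2^k$ of them in increasing order. They are distinct modulo $P2^k$ because $|I_k|\le P2^k$. Their classes avoid the excluded sets because each excluded set has a period dividing $P2^k$. Finally, each is at most $4r2^k$. □

*Proof of Theorem 1(b).* Take $L=\lfloor\log_2H\rfloor+1$. At most one $m\le H$ is due at any time. Use $X_m$ if there is one, and measure alternative 1 otherwise. Remark 2 and (6) give $C_1(M,H)\le P+4r=L+6r$. □

### A.2. Removing the horizon

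Define the *age* of a state by $a(s)=\min_x\lambda_x/\Sigma_{xx}$. Measuring $x$ raises $\lambda_x/\Sigma_{xx}$ by exactly one and does not lower the other ratios, so age never decreases. The next lemma shows that a budget much smaller than the age accomplishes little.

**Lemma A.2.** *For all $s$ and $m$, $\;\mathrm{OC}_m(s)\ge\big(1-\sqrt{m/a(s)}\big)\mathrm{OC}_0(s)$.*

*Proof.* Write $s=(\mu,\Sigma)$, $a=a(s)$ and $\delta=\sqrt{m/(a+m)}$, and fix a policy. The Cauchy–Schwarz inequality gives $e_xe_x'\preceq\Sigma_{xx}\Sigma^{-1}$. By (1), $(\Sigma^m)^{-1}\preceq(1+m/a)\Sigma^{-1}$. Hence $\Sigma^m\succeq(1-\delta^2)\Sigma$ on every path.

Given $\mathcal F^m$, draw $\tilde\mu\sim\mathcal N(\mu^m,\Sigma^m-(1-\delta^2)\Sigma)$. Since $\exp(iv'\mu^m-v'\Sigma^mv/2)=\mathbb E_me^{iv'\theta}$,

$$\mathbb Ee^{iv'\tilde\mu}=\exp(iv'\mu-\delta^2v'\Sigma v/2).$$

Thus $\tilde\mu$ has the law of $(1-\delta)\mu+\delta\theta$. Jensen's inequality and convexity of the maximum give

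$$\mathbb E\max_x\mu^m_x\le\mathbb E\max_x\tilde\mu_x\le(1-\delta)\max_x\mu_x+\delta\,\mathbb E\max_x\theta_x.$$

Subtract both sides from $\mathbb E\max_x\theta_x$ and use $\delta\le\sqrt{m/a}$. □

Budgets much larger than $M$ times the age can be postponed until the age catches up. It is therefore enough to serve a moving window of about $\log_2M$ ranks.

*Proof of Theorem 1(c).* Let $\gamma=(1-1/A)^2$. Take the least $L$ with $2^L>4PM/\gamma$, where $r$, $P$ and the schedule come from Lemma A.1. Then $L+6r=\log_2M+O_A(\sqrt{\log M})$. Put

$$k_0(s)=\max\{0,\lfloor\log_2(\gamma a(s))\rfloor\}.$$

If an index $m$ with rank in $[k_0(s),k_0(s)+L)$ is due, it is unique, and the policy uses $X_m(s)$. Otherwise the policy measures the first alternative attaining the minimum in $a(s)$. This rule is deterministic and stationary.

Fix $s$ and $N$. At least $\lfloor N/P\rfloor$ of the first $N$ clock values lie in $P\mathbb Z$, and at those times nothing is due. Some alternative is measured at no fewer than $\lfloor N/P\rfloor/M$ of those times. Just before the last of these measurements its ratio equals the age. Hence $a(S^n)\ge N/(PM)-2$ for all $n\ge N$, a bound that is trivial if $N<P$. Since $2^{k_0}\ge\max(1,\gamma a/2)$,

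$$N\le PM\,(a(S^n)+2)\le\frac{4PM}{\gamma}2^{k_0(S^n)}<2^{k_0(S^n)+L}\qquad(n\ge N). \tag{7}$$

Let $n^*=(1+P+4r)N$. By Remark 2 there are deterministic times $N\le n_N<\dots<n_1<n^*$ with $m$ due at time $n_m$. Define $\bar m(n)$ as in Section 3.1, and let $\nu\le n^*$ be the first time at which $\bar m(n)<2^{k_0(S^n)}$.

If $n_m<\nu$, then the rank of $m$ is at least $k_0(S^{n_m})$, and by (7) it is less than $k_0(S^{n_m})+L$. The policy therefore uses $X_m$ at time $n_m$. It follows that $\mathrm{OC}_{\bar m(n)}(S^n)$, stopped at $\nu$, is a supermartingale.

At time $\nu$, either $\bar m(\nu)=0$, or $k_0(S^\nu)\ge1$ and $\bar m(\nu)<\gamma a(S^\nu)$. In both cases Lemma A.2 gives $\mathrm{OC}_0(S^\nu)\le A\cdot\mathrm{OC}_{\bar m(\nu)}(S^\nu)$. As $\mathrm{OC}_0(S^n)$ is also a supermartingale,

$$\mathrm{OC}^\pi_{n^*}(s)\le\mathbb E\,\mathrm{OC}_0(S^\nu)\le A\cdot\mathrm{OC}_N(s).$$

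Thus $C_A(M,\infty)\le L+6r+1$. □

## B. Lower bounds

We build priors in which information is locked inside *projects* of various lengths. By (4), a stationary policy with a good guarantee must keep completing projects of all lengths, and there is not enough time for this.

### B.1. Locking information in projects

Let $(Y,\eta)$ be a nondegenerate normal vector, with $Y_0$ among the components of $Y$. Each component $\eta_e$ is the *secret* of a project $e$ of length $j_e\ge1$. Let $w_{e,i}$, $i<j_e$, be further independent standard normals. For constants $K$ and $D$, create a *candidate* alternative of value $Y_i/K$ for each $i$. For each project create $j_e$ *share* alternatives, of values

$$\theta_{e,i}=K^2w_{e,i}-D\quad(i<j_e),\qquad\theta_{e,j_e}=K\eta_e-K^2\sum_{i<j_e}w_{e,i}-D.$$

Pad to $M$ alternatives with independent $\mathcal N(-D,1)$ values. The resulting prior is nonsingular. A project is *complete* once all its shares have been measured. Let $E^n$ be the set of projects complete at time $n$.

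Put $\Delta=\sum_x(K\theta_x-Y_0)^+$, summed over the non-candidates, and choose $D=D(K)$ so large that $\mathbb E\Delta\le1/K$. For every non-candidate, $K\theta_x\le Y_0+\Delta$. Therefore

$$K\,\mathbb E_n\max_x\theta_x-\mathbb E_n\max_iY_i\quad\text{and}\quad K\max_x\mu_x^n-\max_i\mathbb E_nY_i\quad\text{both lie in }[0,\mathbb E_n\Delta]. \tag{8}$$

**Lemma B.1.** *For a fixed set $E$, let $\mathbf m(E)$ and $\mathbf V(E)$ be the conditional mean and covariance of $(Y,\eta)$ given $(\eta_e)_{e\in E}$. Fix $n$ and let $K\to\infty$. The difference between the time-$n$ posterior covariance of $(Y,\eta)$ and $\mathbf V(E^n)$ tends to zero uniformly over histories. The difference between its posterior mean and $\mathbf m(E^n)$ tends to zero in $L^1$, uniformly over policies.*

*Proof.* First fix the sequence of measured alternatives. The sample means $\bar y$ of the measured candidates and shares are sufficient. We apply an invertible affine transformation to them, and record the $L^2$ limit of each coordinate.

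- Keep the sample mean of a candidate. Its limit is pure noise.
- For a measured share with $i<j_e$, use $(\bar y_{e,i}+D)/K^2$. Its limit is $w_{e,i}$.
- For the last share of a complete project, use $\sum_{i\le j_e}(\bar y_{e,i}+D)/K$. Its limit is $\eta_e$.
- For a measured last share of an incomplete project, use $(\bar y_{e,j_e}+D)/K^2$. Its limit is $-\sum_{i<j_e}w_{e,i}$, which involves some $w_{e,i}$ whose share is unmeasured.

The limit vector is nondegenerate, so the regression coefficients and the conditional covariance converge. Apart from the secrets of complete projects, its components are jointly independent of $(Y,\eta)$. This proves the claims for a fixed sequence.

Under an adaptive or randomized policy the posterior is given by the same formulas, applied to the realized sequence. The error is therefore at most the sum of the errors of the $M^n$ fixed sequences. □

### B.2. From opportunity cost to scheduling

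The following lemma is the main step. Its proof uses a prior under which each completed project multiplies the relevant variance by a prescribed factor, whatever the order of completion.

**Lemma B.2.** *Let $J$ be a finite set of positive integers, let $T$ and $g(j)$, $j\in J$, be positive integers, and let $M\ge2+\sum_{j\in J}(T+j)$. Suppose that $A\ge1$ and that a stationary policy satisfies $\mathrm{OC}^\pi_{g(j)}\le A\cdot\mathrm{OC}_j$ on $\mathbb S$ for all $j\in J$. Then there are $u_1,\dots,u_T\in J\cup\{0\}$ with $\sum_nu_n\le T$ such that, for each $j\in J$, any $g(j)$ consecutive terms include one that is at least $j$.*

*Proof.* **The prior.** Let $F(z)=\sum_{k\ge0}\omega_kz^k$ with independent standard normal coefficients, so that $\mathrm{Cov}(F(z),F(z'))=1/(1-zz')$. Cauchy's determinant formula states that

$$\det\Big[\frac1{1-z_iz_k}\Big]=\frac{\prod_{i<k}(z_i-z_k)^2}{\prod_{i,k}(1-z_iz_k)}.$$

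This is positive for distinct points of $[0,1)$, and adjoining the point $0$ multiplies it by $\prod_iz_i^2$. So, for $\xi=F(0)$ and distinct $z_e\in(0,1)$,

$$\mathrm{Var}[\xi\mid F(z_e),e\in E]=\prod_{e\in E}z_e^2. \tag{9}$$

Let $R>2$, $d_j=(T+1)^j$ and $W=(T+1)\max_{j\in J}d_j$. For each $j\in J$ create $\lfloor T/j\rfloor+1$ projects of length $j$. Their secrets are $\eta_e=F(z_e)$, where all the points are distinct and $R^{-d_j}<z_e^2<2R^{-d_j}$. There are two candidates: $Y_0$ is a standard normal independent of $F$, and $Y_1=Y_0+\xi$. This uses at most $M$ alternatives. At every time up to $T$, some project of each length is incomplete.

Let $\sigma_n^2$ be the posterior variance of $\xi$, let $\rho_n=\mathbb E_n[\xi]/\sigma_n$, and let $p_n=\prod_{e\in E^n}z_e^2$. Note that $p_nR^{-d_j}\ge R^{-W}$ for $n\le T$ and $j\in J$. By Lemma B.1 and (9), we can choose $K\ge2R^W$ so that

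$$p_n/2\le\sigma_n^2\le2p_n$$

on all histories of length at most $T+\max J$.

**A change of measure.** Put $q_n=\sigma_n^{-1}e^{-\rho_n^2/2}$, which is $\sqrt{2\pi}$ times the posterior density of $\xi$ at zero. Given $\mathcal F^n$ and $x^n$, the next posterior mean of $\xi$ is $\mathcal N(\mathbb E_n\xi,\sigma_n^2-\sigma_{n+1}^2)$. Convolving normal densities shows that $q_n$ is a martingale under every policy, with $q_0=1$. Define a probability measure on $\mathcal F^T$ by $d\mathbb Q=q_T\,d\mathbb P^\pi$. Informally, $\mathbb Q$ describes a run in which the two candidates are tied.

The opportunity cost among the candidates, multiplied by $K$, is $\mathbb E_n[\xi^+]-(\mathbb E_n\xi)^+=q_n\sigma_n^2\psi(\rho_n)$, where

$$\psi(\rho)=\frac1{\sqrt{2\pi}}\int_0^\infty ue^{-|\rho|u-u^2/2}\,du,\qquad\frac1{14(1+|\rho|)^2}\le\psi(\rho)\le1.$$

The lower bound comes from integrating over $u\le1/(1+|\rho|)$, where the exponent is at least $-1$. By (8),

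$$\big|K\cdot\mathrm{OC}_0(S^n)-q_n\sigma_n^2\psi(\rho_n)\big|\le\mathbb E_n\Delta. \tag{10}$$

**One window.** Fix $j\in J$ and $t\ge0$ with $t'=t+g(j)\le T$. At time $t$ one could measure all $j$ shares of an incomplete project of length $j$. This would reduce the variance of $\xi$ to at most $4p_tR^{-d_j}$. By (10) and the martingale property,

$$K\cdot\mathrm{OC}_j(S^t)\le4q_tp_tR^{-d_j}+\mathbb E_t\Delta. \tag{11}$$

Let $\mathcal B$ be the event that $\pi$ completes no project of length at least $j$ with measurements $t+1,\dots,t'$. On $\mathcal B$,

$$\sigma_{t'}^2\ge\tfrac12p_tR^{-Td_{j-1}}\ge\tfrac12p_tR^{1-d_j}.$$

By (4) and (10),

$$K\cdot\mathrm{OC}^\pi_{g(j)}(S^t)\ge\tfrac12p_tR^{1-d_j}\,\mathbb E^\pi_t[q_{t'}\psi(\rho_{t'})\mathbf 1_{\mathcal B}]-\mathbb E_t\Delta. \tag{12}$$

Apply the hypothesis at the state $S^t$ to (11) and (12), divide by $p_tR^{-d_j}$, and take expectations. This gives

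$$\tfrac R2\,\mathbb E^\pi[q_{t'}\psi(\rho_{t'})\mathbf 1_{\mathcal B}]\le4A+(A+1)R^W/K\le5A.$$

Now split $\mathcal B$ according to whether $|\rho_{t'}|\le R^{1/4}$. Using the lower bound on $\psi$ in the first case and $\sigma_{t'}^2\ge R^{-W}/2$ in the second,

$$\mathbb Q(\mathcal B)=\mathbb E^\pi[q_{t'}\mathbf 1_{\mathcal B}]\le\frac{140A(1+R^{1/4})^2}{R}+\sqrt2\,R^{W/2}e^{-\sqrt R/2}.$$

**All windows.** The last bound tends to zero as $R\to\infty$, and there are at most $T|J|$ pairs $(j,t)$. For large $R$, some run therefore avoids all the events $\mathcal B$. On that run, let $u_n$ be the length of the project completed by measurement $n$, or $0$ if there is none. Projects have disjoint shares, so $\sum_nu_n\le T$. □

*Proof of Theorem 2(a).* Let $J=\{1,\dots,H\}$, let $T$ be a common multiple of $g(1),\dots,g(H)$, and let $M\ge2+\sum_{j\in J}(T+j)$. If such a policy existed, Lemma B.2 would give

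$$T\ge\sum_nu_n=\sum_{j=1}^H\#\{n:u_n\ge j\}\ge\sum_{j=1}^H\frac{T}{g(j)}>T.$$

For $H=2$, $g(1)=1$ and $g(2)=n$ we may take $T=n$, so $M\ge2n+5$ suffices. □

Counting in this way loses a constant factor in Theorem 1. To recover it, we split the sequence repeatedly at its largest term.

*Proof of Theorem 1(a).* Suppose that (5) holds. We may assume $\ell\ge16$ and $C\le\ell$, since the claim is otherwise trivial. Put

$$\epsilon=1/\ell,\qquad h=\big\lfloor2^\ell/(2\ell^2+4)\big\rfloor\ge2^\ell/(4\ell^2),\qquad T=h-1.$$

Let $J$ consist of $j_1=1$ and the iterates $j_{i+1}=\min\{h,\lfloor(1+\epsilon)j_i\rfloor+1\}$. Since $\log_2(1+\epsilon)\ge\epsilon$, we have $2\le|J|\le\ell^2+2$. Hence $2+\sum_{j\in J}(T+j)\le2h|J|\le M$, and also $h\le H$. Apply Lemma B.2 with $g(j)=\lfloor Cj\rfloor$.

We claim that every block of $v-1$ consecutive terms has sum at least

$$(1-2\epsilon)\frac vC\log_2\frac{\epsilon v}C. \tag{13}$$

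We use induction on $v$. For $v\le C/\epsilon$, (13) is not positive. For larger $v$, let $u\le T<h$ be the largest term in the block. The least $j\in J$ exceeding $u$ satisfies $j\le(1+\epsilon)u+1$. The block has no term as large as $j$, so $v\le g(j)\le Cj$. Therefore

$$u\ge\frac{v/C-1}{1+\epsilon}\ge(1-2\epsilon)\frac vC.$$

Deleting this term leaves blocks of $v_1-1$ and $v_2-1$ terms, with $v_1+v_2=v$. By induction and convexity of (13) in $v$, their sums total at least $(1-2\epsilon)(v/C)\log_2(\epsilon v/(2C))$. Adding $u$ proves the claim.

The whole sequence is a block with $v=h$, and its sum is less than $h$. Thus

$$C\ge\Big(1-\frac2\ell\Big)\log_2\frac h{\ell C}\ge\Big(1-\frac2\ell\Big)(\ell-4\log_2\ell-2)\ge\ell-4\log_2\ell-4.\qquad\square$$

### B.3. Value of information

Under this criterion, a small chance of completing a very valuable project can substitute for completing a modest one. We therefore test the policy only on windows in which no more valuable project is within reach.

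*Proof of Theorem 3.* Let $B=\lfloor\ell/(3\log_2(2C))\rfloor$. If $B=0$, the claimed bound exceeds 1. Otherwise it suffices to prove $\alpha\le4C/B$.

Let $T=(2C)^B$. For each *type* $b=0,\dots,B-1$, create $T/j_b+1$ projects of length $j_b=(2C)^b$. Give each project $e$ of type $b$ the weight $v_e=v^b$ and a candidate

$$Y_e=v_e(\eta_e-\kappa)+\zeta_e.$$

Here $v>1$ and $\kappa>0$ are constants, and $Y_0$ and all the $\eta_e,\zeta_e$ are independent standard normals. The number of alternatives used is at most

$$1+B(2T+2)\le4BT\le(2C)^{3B}\le\min(M,H).$$

Write $o(1)$ for a random variable that tends to zero in $L^1$ as $K\to\infty$, with the other parameters fixed. Let $\beta=\mathbb E(\eta_e-\kappa)^+>0$. Let $\Gamma_n$ be the maximum of $v_e(\eta_e-\kappa)^+$ over $e\in E^n$, or zero if $E^n$ is empty. Lemma B.1 and (8) show that, under any policy and for $n\le T$,

$$K\max_x\mu_x^n=\Gamma_n+o(1),\qquad\mathbb E_n(\eta_e-\kappa)^+=\beta+o(1)\ \text{ on }\{e\notin E^n\}. \tag{14}$$

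Fix a time $0\le t<T/2$ and a type $b$. Let $b'\ge b$ be the largest type having, at time $t$, an incomplete project with at most $C^{b'-b}j_b$ unmeasured shares. Type $b$ itself qualifies, so $b'$ exists. Put $N=C^{b'-b}j_b$. Then $N\le H$ and $CN\le T/2$. By maximality of $b'$, no project of higher type can be completed in the next $CN$ measurements. Let $Q_{t,b}$ be the number of projects of type $b'$ that $\pi$ completes in those measurements.

Completing the qualifying project takes at most $N$ measurements, so (14) gives

$$K\,G_N(S^t)\ge\beta v^{b'}-\Gamma_t+o(1).$$

Under $\pi$, the increase in $\Gamma$ is at most the sum of $v_e(\eta_e-\kappa)^+$ over the newly completed projects. Whether measurement $n+1$ completes $e$ is determined by $\mathcal F^n$ and $x^n$, and $x^n$ is conditionally independent of $\eta_e$ given $\mathcal F^n$. Hence (4) and (14) give

$$K\,G^\pi_{CN}(S^t)\le\beta v^{b'}\big(\mathbb E_tQ_{t,b}+T/v\big)+o(1).$$

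On the event $\mathcal A=\{\max_e\eta_e\le\kappa\}$ we have $\Gamma_t=0$. The hypothesis at $S^t$, together with $Q_{t,b}\ge0$, therefore implies

$$\mathbb E_tQ_{t,b}\ge\alpha\mathbf 1_{\mathcal A}-T/v-|o(1)|.$$

Given $\epsilon>0$, choose $\kappa$, $v$ and then $K$ so large that $\mathbb EQ_{t,b}\ge\alpha-\epsilon$ for all $BT/2$ pairs $(t,b)$.

A completed project of type $b'$ is counted in $\sum_{t,b}Q_{t,b}$ at most

$$\sum_{b\le b'}C^{b'-b+1}j_b=Cj_{b'}\sum_{b\le b'}2^{b-b'}\le2Cj_{b'}$$

times. The projects completed by time $T$ have total length at most $T$, so $\sum_{t,b}Q_{t,b}\le2CT$. Taking expectations gives $(\alpha-\epsilon)BT/2\le2CT$. Letting $\epsilon\to0$ yields $\alpha\le4C/B$. □
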